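\documentclass{article}
\usepackage{amssymb, fullpage, amsmath, amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diam}{\operatorname{diam}}
\begin{document}

\title{On the Approximability of Minimum Latency Scheduling\\ with Finitely Many Power Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, conditionally and up to a $\log\log n$ factor, how well the minimum latency scheduling (MLS) problem on the Euclidean plane can be approximated when all senders choose their powers from one finite list, given in the input. The problem is to send $n$ messages in as few rounds as possible, subject to the Signal to Interference-plus-Noise Ratio (SINR) constraints.

Unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$, no polynomial time algorithm has ratio $o(\log n/\log\log n)$. This holds for every path loss exponent $\alpha>0$, even on a line and without noise. The hard instances use exponentially large ratios of lengths and of powers. We also give a deterministic $O(\log n)$-approximation algorithm on the plane for every fixed rational $\alpha>0$.

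With unrestricted powers and $\alpha>2$, an iterated logarithmic ratio is known. Under the assumption above, limiting the powers to a finite list therefore makes MLS strictly harder to approximate. This answers, for finite lists, a question of Lin and Schalekamp.
\end{abstract}

\section{Introduction}
In this paper, we prove a nearly logarithmic lower bound on the approximability of wireless scheduling in the geometric SINR model. Lin and Schalekamp~\cite{LS12} showed that the minimum latency scheduling (MLS) problem on the plane, with unrestricted powers and $\alpha\ge3$, is NP-hard to approximate within a factor below $4/3$. They asked whether hardness can be pushed to $\log n$, and whether the problem is harder to approximate with unrestricted powers than with limited power levels. Halld\'orsson and Tonoyan~\cite{HT15} later showed that unrestricted powers allow a far better ratio than $\log n$. We show that nearly logarithmic hardness does occur once the power levels are limited.

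Suppose that all senders share one finite list of powers, which is part of the input. For every $\alpha>0$ and every threshold $\beta\geq 1$, we rule out the ratio $o(\log n/\log\log n)$ unless NP can be solved in time $2^{N^\delta}$ for all $\delta>0$. We rule out the ratio $(\log n)^{1-\epsilon}$ unless NP can be solved in quasi-polynomial time (Theorem~\ref{thm:main}). Under the first assumption, and at the cost of another $\log\log n$ factor, the list can be taken to be an initial segment of one fixed sequence, so that the whole instance is encoded in the layout (Theorem~\ref{thm:fixed}). In the other direction, we give an $O(\log n)$-approximation algorithm on the plane for fixed rational $\alpha$. It allows each node its own list, noise and threshold (Theorem~\ref{thm:alg}).

The main difficulty in the lower bound is that all radios are identical, and a line has no room for gadgets that encode an arbitrary set system. The key idea is to use the \emph{gaps} in the list of powers. We give each element of a set system its own pattern of scales. A group of messages with that pattern can be sent quickly only by a part of the list that has the same pattern.

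The lengths and powers in our instances vary by exponential factors, although they have polynomially many bits. The lower bound says nothing about the case in which all powers in an interval are allowed.

\subsection{Previous Work}
The geometric SINR model is due to Gupta and Kumar~\cite{GK00}, and its worst case analysis began with Moscibroda and Wattenhofer~\cite{MW06}. The results closest to ours are those of Lin and Schalekamp, and of Katz, V\"olker and Wagner~\cite{KVW10}, who proved NP-hardness on the plane for bounded powers and for finitely many power levels. If the gains are arbitrary numbers, unrelated to distances, MLS is as hard as graph coloring~\cite{GHW12}. We know of no earlier super-constant lower bound for MLS with Euclidean path loss.

For unrestricted powers, Kesselheim~\cite{K11,K12} gave a constant factor approximation for the largest single round, and hence an $O(\log n)$-approximation for MLS. His work also covers a common upper bound on the powers. On the plane, with $\alpha>2$ and a common threshold, Halld\'orsson and Tonoyan~\cite{HT15} achieve the ratio $O(\log^*\Delta)$ for unrestricted powers, where $\Delta$ is the ratio of the longest to the shortest message length. This is $O(\log^*)$ of the input length. These algorithms need to choose powers freely from a range. For powers bounded on both sides, guarantees such as those of Even, Matsri and Medina~\cite{EMM11} for throughput depend on the logarithm of the ratio of the bounds.

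Our reduction uses the exponential chain of~\cite{MW06} and the set cover construction of Lund and Yannakakis~\cite{LY94}. Its gadgets are sets defined by digit restrictions, a standard device in fractal geometry. Making tasks incompatible through their scales is reminiscent of the job shop reductions of Mastrolilli and Svensson~\cite{MS11}. The algorithm combines Chan's quadtree shifts~\cite{C98}, the ball growth argument used for Ramsey partitions~\cite{MN07}, and dynamic programming in the style of Arora~\cite{A98}.

\subsection{Outline}
Section~\ref{sec:pre} contains the definitions. Section~\ref{sec:high} explains the idea of the reduction, and Section~\ref{sec:red} carries it out. Section~\ref{sec:alg} presents the upper bound, and Section~\ref{sec:open} lists open problems. The set cover parameters and the analysis of the algorithm are in the Appendix.

\section{Preliminaries}\label{sec:pre}
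\subsection{Minimum Latency Scheduling Problem}
The nodes are distinct points in the plane, and $d$ denotes Euclidean distance. There are $n$ messages, each an ordered pair of distinct nodes. A schedule partitions the messages into rounds and gives each message an allowed power, so that every round is successful. We write $\OPT$ for the least number of rounds, and assume that every message can be sent in a round of its own.

In MLS with a \emph{common list}, the input includes a finite set of allowed positive powers. In MLS with \emph{individual lists}, it includes one such set for each sender. All input numbers are rationals written in binary.

\subsection{Physical Model (SINR Model)}
The path loss exponent $\alpha>0$ is a constant. Each receiver $v$ has a noise $n_v\ge0$ and a threshold $\beta_v\ge1$. A round in which the messages $(s_i,r_i)$ are sent with powers $P_i$ is \emph{successful} if no two of them share a node and, for every $i$,
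\[
\frac{P_i}{d(s_i,r_i)^\alpha}>\beta_{r_i}\Big(n_{r_i}+\sum_{j\ne i}\frac{P_j}{d(s_j,r_i)^\alpha}\Big).
\]
The left side is the \emph{signal}, and the sum is the \emph{interference}.

\subsection{No Noise, Common Threshold}
In all lower bounds the nodes lie on a line, there is no noise, and all thresholds equal an arbitrary constant $\beta\ge1$. We use the classes
\[
\mathrm{QP}=\bigcup_{c}\mathrm{DTIME}(2^{(\log N)^c}),\qquad
\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta}).
\]
The assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ only asks that 3SAT cannot be solved in time $2^{N^\delta}$ for \emph{some} $\delta>0$. We do not use the exponential time hypothesis. The symbol $\log$ denotes the binary logarithm.

\section{High Level Overview of the Reduction}\label{sec:high}
We reduce from set cover. Given sets $S_1,\dots,S_s\subseteq U$ and a nonempty target $W\subseteq U$, let $\tau$ be the least number of these sets whose union contains $W$. Each round will correspond to one set. With individual lists this is easy to arrange.

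\begin{proposition}\label{prop:easy}
For every $\epsilon>0$, MLS with individual lists is NP-hard to approximate within $(1-\epsilon)\ln n$.
\end{proposition}
\begin{proof}
Let $W=U=\{1,\dots,n\}$. Choose integers $R$ and $G$ with $(R-1)^\alpha>\beta n$ and $G\ge(nR)^\alpha$. Element $x$ becomes a message from $xR$ to $xR+1$, with the list $\{G^i:x\in S_i\}$. Messages of equal power succeed together. If two messages in a round have different powers, the weaker one fails. So $\OPT=\tau$, and set cover is NP-hard to approximate within $(1-\epsilon)\ln n$~\cite{DS14}.
\end{proof}

With a common list, every message may use the powers meant for every set, so the layout has to do this work. Our messages will be indexed by integers $t$, and our powers will be $2^z$ for $z$ in a set $Z$ of integers. The layout ensures that, in a successful round, the map from indices to exponents is injective and stretches differences by at most a constant factor. It also ensures that every translation $z=t+c$ gives a successful round.

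Each element $x$ gets an \emph{element gadget}, a set $T_x$ of indices. These gadgets have the \emph{mismatch property}: for $x\ne y$, a map as above can send only a $1/m$ fraction of $T_x$ into a translate of $T_y$, where $m$ is a large parameter. Each set $S_i$ gets a \emph{set gadget} $Z_i\subseteq Z$, a translate of the union of the gadgets of its elements. The set gadgets are so far apart that a round can use only one of them. A round using $Z_i$ can send all of $T_x$ for every $x\in S_i$, but only a $1/m$ fraction of any other $T_x$. A schedule with fewer than $m$ rounds therefore yields a cover.

\section{Reduction}\label{sec:red}
Let $K=2^{\lceil2/\alpha\rceil}$, so that $K\ge2$ and $K^\alpha\ge4$, and let $\kappa=2\alpha\log K$. Let $m$ be any integer large enough that
\begin{equation}\label{eq:m}
m\ge\kappa+1\qquad\text{and}\qquad \beta(4^\alpha+1)2^{1-m^2}<1,
\end{equation}
and put $b=m^2$. We assume that $U\subseteq\{0,1\}^k$ and $s\le2^k$, with $k\ge1$.

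\subsection{The Chain}
For a nonnegative multiple $t$ of $b$, \emph{message $t$} has its sender $s_t$ at $3K^t$ and its receiver $r_t$ at $K^t$. Its length is $2K^t$. If $t>u$, then $t-u\ge b\ge4$, and so
\begin{equation}\label{eq:dist}
K^t/2<d(s_u,r_t)<K^t,\qquad 2K^t<d(s_t,r_u)<3K^t.
\end{equation}
Call a map $t\mapsto z_t$ \emph{admissible} if it is injective and $|z_t-z_u|\le(m-1)|t-u|$ for all $t,u$ in its domain.

\begin{lemma}[Chain lemma]\label{lem:chain}
Consider a round in which each message $t$ that is sent has power $2^{z_t}$.
\begin{enumerate}
\item[(a)] If the round is successful, then $t\mapsto z_t$ is admissible.
\item[(b)] If $z_t-t$ is the same for all messages in the round, then the round is successful.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $t>u$ be sent in the round. At each of the two receivers, the signal exceeds the interference from the other sender. By~\eqref{eq:dist},
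\[
\frac{2^{z_t}}{(2K^t)^\alpha}>\frac{2^{z_u}}{(K^t)^\alpha}
\qquad\text{and}\qquad
\frac{2^{z_u}}{(2K^u)^\alpha}>\frac{2^{z_t}}{(3K^t)^\alpha}.
\]
The first inequality gives $z_t>z_u$. The second gives $2^{z_t-z_u}<(\frac32K^{t-u})^\alpha\le K^{2\alpha(t-u)}$. Hence $z_t-z_u<\kappa(t-u)\le(m-1)(t-u)$.

(b) Fix a message $t$, and divide the interference from message $u$ by the signal of $t$. By~\eqref{eq:dist}, the quotient is at most $4^\alpha2^{-(t-u)}$ if $u<t$, and at most $2^{u-t}K^{-\alpha(u-t)}\le2^{-(u-t)}$ if $u>t$. All indices are multiples of $b$, so the quotients sum to at most $(4^\alpha+1)2^{1-b}$. This is less than $1/\beta$ by~\eqref{eq:m}.
\end{proof}

In particular, each instance constructed below could be sent in a single round if powers were unrestricted.

\subsection{Element Gadget}
For $x\in\{0,1\}^k$, form a word $\hat x$ of length $4k$ by replacing each $0$ by $1001$ and each $1$ by $0110$. Let $f_x(j)$ be the number of ones among the first $j$ letters of $\hat x$. Define
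\[
X_x=\Big\{\sum_{j=1}^{4k}a_jb^j\ :\ a_j\in\{0,\dots,m-1\},\ \text{and } a_j=0\text{ whenever }\hat x_j=0\Big\}.
\]
This set has $m^{2k}$ members. For every $j\geq 0$, the digits in positions $1,\dots,j$ contribute at most $(m-1)(b+\dots+b^j)<mb^j$. In particular, $X_x\subseteq[0,mb^{4k})$.

\begin{lemma}[Mismatch property]\label{lem:mis}
Let $x\ne y$. If $A\subseteq X_x$ has an admissible map into $X_y$, then $|A|\le m^{2k-1}$.
\end{lemma}
\begin{proof}
Choose $i$ with $x_i\ne y_i$. Put $j=4i-3$ if $x_i=0$, and $j=4i-1$ if $x_i=1$. The prefixes of $1001$ contain $1,1,1,2$ ones, and the prefixes of $0110$ contain $0,1,2,2$ ones. So in both cases $f_x(j)=f_y(j)+1$.

Divide each of $X_x$ and $X_y$ into \emph{clusters}, where two numbers are in the same cluster if they agree in all digits above position $j$. Two numbers in a cluster of $X_x$ differ by less than $mb^j$, so their images differ by less than $(m-1)mb^j$. On the other hand, take two numbers in different clusters of $X_y$, and let $h>j$ be the highest position in which they differ. Their difference exceeds $b^h-mb^{h-1}\ge(m-1)mb^j$.

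Thus the members of $A$ in one cluster of $X_x$ are mapped injectively into one cluster of $X_y$. The former cluster has $m^{f_x(j)}$ members, and the latter has $m^{f_x(j)-1}$. So $A$ contains at most a $1/m$ fraction of every cluster of $X_x$.
\end{proof}

Let $\langle x\rangle\in\{0,\dots,2^k-1\}$ be the integer with binary expansion $x$. The element gadget of $x$ is
\[
T_x=\langle x\rangle\, b^{4k+1}+X_x .
\]
All element gadgets lie in $[0,\Lambda)$, where $\Lambda=2^kb^{4k+1}$. Each has diameter less than $mb^{4k}$, and any two are more than $(m-1)mb^{4k}$ apart.

\subsection{Set Gadget}
For $1\le i\le s$, the set gadget of $S_i$ is
\[
Z_i=im\Lambda+\bigcup_{x\in S_i}T_x .
\]
We also permit an arbitrary set $Z_0$ of integers in $[0,m^{2k-1})$. It will be empty except in the proof of Theorem~\ref{thm:fixed}. Since $Z_i\subseteq[im\Lambda,im\Lambda+\Lambda)$ for all $i\ge0$, any two of these sets are more than $(m-1)\Lambda$ apart.

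\subsection{Combining the Element Gadgets and Set Gadgets}
The MLS instance consists of the messages $t\in\bigcup_{x\in W}T_x$ and the common list $\{2^z:z\in Z\}$, where $Z=Z_0\cup Z_1\cup\dots\cup Z_s$. The list does not depend on $W$.

All indices and exponents are less than $(sm+1)\Lambda\le m^{14k}$. So the instance can be written out in binary in time $m^{O(k)}$. It has $n=|W|m^{2k}$ messages, and its length is therefore polynomial in $n$.

\begin{proposition}\label{prop:red}
The constructed instance satisfies $\min\{\tau,m\}\le\OPT\le\tau$.
\end{proposition}
\begin{proof}
Given a cover, assign each $x\in W$ to a set of the cover that contains it. In the round for $S_i$, send the gadgets of the elements assigned to $S_i$, and give message $t$ the exponent $t+im\Lambda\in Z_i$. This round is successful by Lemma~\ref{lem:chain}(b). So $\OPT\le\tau$.

Now suppose that a schedule has fewer than $\min\{\tau,m\}$ rounds. By Lemma~\ref{lem:chain}(a), the exponents in a round differ by less than $(m-1)\Lambda$, so they lie in a single $Z_i$. There are fewer than $\tau$ rounds, so some $x\in W$ belongs to none of the sets $S_i$ whose gadgets are used.

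We claim that each round sends at most $m^{2k-1}$ messages of $T_x$. If the round uses $Z_0$, this follows from injectivity. Suppose it uses $Z_i$ with $i\ge1$. The exponents given to messages of $T_x$ differ by less than $(m-1)mb^{4k}$. Hence they all lie in $im\Lambda+T_y$ for a single $y\in S_i$. Since $y\ne x$, and translations preserve admissibility, the claim follows from Lemma~\ref{lem:mis}.

There are fewer than $m$ rounds and $|T_x|=m^{2k}$, so some message is never sent. This is a contradiction.
\end{proof}

The size $m^{O(k)}$ depends on the size of the cover, because $m$ has to exceed it. We therefore need hard set cover instances with small covers. The next lemma follows from known results, as we show in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
There is a constant $\delta_0>0$ with the following property. Given a 3SAT formula of sufficiently large size $N$ and an integer $g$ with $\log N\le g\le N^{\delta_0}$, one can compute in time $2^{O(g)}$ a set cover instance and an integer $\tau_0=N^{O(1)}$ such that $\tau\le\tau_0$ if the formula is satisfiable, and $\tau>g\tau_0$ otherwise.
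\end{lemma}

\begin{theorem}\label{thm:main}
Fix $\alpha>0$ and $\beta\ge1$, and consider MLS with a common list, on a line and without noise.
\begin{enumerate}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no quasi-polynomial time algorithm has approximation ratio $o(\log n/\log\log n)$.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial time algorithm has approximation ratio $(\log n)^{1-\epsilon}$, for any constant $\epsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cover}, and then the construction above with $k=O(g)$ and $m=g\tau_0+N$. Condition~\eqref{eq:m} holds for large $N$. The MLS instance has $n\ge N$ messages, and is computed in time $2^{O(g\log N)}$. By Proposition~\ref{prop:red}, $\OPT\le\tau_0$ if the formula is satisfiable, and $\OPT>g\tau_0$ otherwise. So an algorithm whose ratio on this instance is at most $g$ decides the formula. If the algorithm is quasi-polynomial, the total time is $2^{O((g\log N)^c)}$ for a constant $c\geq 1$ depending only on the algorithm.

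For (a), fix any $0<\delta<\delta_0$ and let $g=\lceil N^\delta\rceil$. Then $\log n=O(g\log g)$, so $\log n/\log\log n=O(g)$. The ratio is therefore at most $g$ for large $N$, and the time is at most $2^{N^{2c\delta}}$. Since $\delta$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

For (b), let $g=\lceil(\log N)^a\rceil$, where $a\ge1$ satisfies $(1+1/a)(1-\epsilon)<1$. Then $\log n=O(g^{1+1/a})$, so $(\log n)^{1-\epsilon}\le g$ for large $N$. The time is quasi-polynomial in $N$.
\end{proof}

Because the list does not depend on $W$, it can even be fixed before the formula is known. The following theorem is proved in Appendix~\ref{app:cover}.

\begin{theorem}\label{thm:fixed}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. There is an increasing sequence of powers of two such that, for every $\alpha>0$ and $\beta\ge1$, no polynomial time algorithm has ratio $o(\log n/(\log\log n)^2)$ on the noiseless line instances whose common list is an initial segment of this sequence.
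\end{theorem}

\section{Approximation Algorithm}\label{sec:alg}
The algorithm repeatedly sends a large round. To find one, it maximizes the number of chosen messages minus a penalty for their mutual interference, by dynamic programming over a quadtree. Each cell is summarized by $O(\log n)$ numbers, which describe the senders and receivers near its boundary. The table has polynomial size because, apart from two totals, these numbers need only a constant number of bits on average. The details are in Appendix~\ref{app:alg}, where we prove the following lemma.

\begin{lemma}\label{lem:round}
Fix a rational $\alpha>0$. Given an instance on the plane with individual lists, a deterministic polynomial time algorithm finds a successful round whose size is at least $1/C$ times the largest possible. The constant $C$ depends only on $\alpha$.
\end{lemma}

\begin{theorem}\label{thm:alg}
For every fixed rational $\alpha>0$, MLS on the plane with individual lists, noise values $n_v\ge0$ and thresholds $\beta_v\ge1$ has a deterministic polynomial time $O(\log n)$-approximation algorithm.
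\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:round} repeatedly to the unsent messages. Some round of an optimal schedule contains at least a $1/\OPT$ fraction of them, so each application sends at least a $1/(C\cdot\OPT)$ fraction. At most $C\cdot\OPT\ln n+1$ rounds are used.
\end{proof}

By Theorem~\ref{thm:main}(a), this ratio is optimal up to an $O(\log\log n)$ factor for a common list, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. By Proposition~\ref{prop:easy}, it is optimal up to a constant factor for individual lists, unless $\mathrm P=\mathrm{NP}$.

\section{Open Problems}\label{sec:open}
For a common list, a factor of $\log\log n$ remains between the two bounds. Our reduction also takes superpolynomial time, and we do not know whether $\mathrm P\ne\mathrm{NP}$ alone excludes a constant ratio for a common list.

The reduction relies on a list with large and irregular gaps. It would be interesting to characterize the sequences of power levels that allow a constant ratio. It would also be interesting to know what happens when only the number of levels is prescribed, and the designer may choose their values after seeing the layout.

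\appendix

\section{Proofs of Lemma~\ref{lem:cover} and Theorem~\ref{thm:fixed}}\label{app:cover}
A \emph{projection game} is a bipartite graph with edge set $E$, label sets $\Sigma$ and $\Sigma'$ for the left and right vertices, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e$ if $\pi_e$ takes the label of its left end to the label of its right end. The \emph{value} is the largest fraction of edges satisfied by a labeling. In the $t$-fold repetition, vertices, edges and labels are $t$-tuples, and the maps act coordinatewise. We use the following results.

\begin{enumerate}
\item[(R1)] \cite{MR10} There are constants $\delta_0>0$ and $a\in\mathbb N$ such that, for $N^{-\delta_0}\le\epsilon\le1/2$, a 3SAT formula of size $N$ reduces to a projection game with $N^{O(1)}$ edges and label sets of size at most $2^{\epsilon^{-a}}$. The value is $1$ if the formula is satisfiable, and at most $\epsilon$ otherwise. The time is polynomial in $N$ and in the sizes of the label sets.
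\item[(R2)] \cite{DS14} The $t$-fold repetition of a projection game of value at most $\epsilon$ has value at most $(4\epsilon)^{t/4}$.
\item[(R3)] \cite{ALMSS,R98} A 3SAT formula reduces in polynomial time to a projection game with $|\Sigma|=7$ and $|\Sigma'|=2$. Its value is $1$ if the formula is satisfiable. Otherwise its $t$-fold repetition has value at most $2^{-\eta t}$, for an absolute constant $\eta>0$.
\item[(R4)] \cite{NSS95} In time polynomial in $2^g$ and $|\Sigma'|$, one can construct a set $\Omega\subseteq\{0,1\}^{\Sigma'}$ such that every assignment of bits to at most $4g$ coordinates agrees with some member of $\Omega$.
\end{enumerate}

We follow~\cite{LY94}, but keep the set system separate from the target. Fix integers $g$ and $V$, a family $\Pi$ of maps $\Sigma\to\Sigma'$, and $\Omega$ as in (R4). The universe consists of all $(u,v,\pi,\omega)$ with $u,v\in\{1,\dots,V\}$, $\pi\in\Pi$ and $\omega\in\Omega$. For each $u$ and $\ell\in\Sigma$, there is a set containing the elements with first coordinate $u$ and $\omega(\pi(\ell))=1$. For each $v$ and $\ell'\in\Sigma'$, there is a set containing the elements with second coordinate $v$ and $\omega(\ell')=0$.

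Now take a game with $|E|\le V$ whose maps lie in $\Pi$. Make as many copies of each vertex as its degree, and number the copies on each side from $1$ to $|E|$. The target $W$ consists of all $(u,v,\pi_e,\omega)$ such that $e\in E$, $\omega\in\Omega$, and $u$ and $v$ are copies of the left and right ends of $e$.

\begin{fact}\label{fact:ly}
If the game has value $1$, then $\tau\le2|E|$. If it has value less than $1/(8g^2)$, then $\tau>2g|E|$.
\end{fact}
\begin{proof}
Given a labeling that satisfies all edges, choose for each copy the set given by the label of its vertex. These $2|E|$ sets cover $W$.

Conversely, take a cover with at most $2g|E|$ sets. It gives each copy a set of labels. For each vertex $x$, choose a copy with the fewest labels, and call its label set $L(x)$. Then
\[
\sum_{(x,y)\in E}\big(|L(x)|+|L(y)|\big)=\sum_x\deg(x)|L(x)|\le2g|E|.
\]
So at least half of the edges $e=(x,y)$ have $|L(x)|+|L(y)|\le4g$. For such an edge, $\pi_e(L(x))$ meets $L(y)$. Otherwise some $\omega\in\Omega$ is $0$ on the former and $1$ on the latter, and this gives an uncovered element of $W$. Now label each vertex $x$ with a random member of $L(x)$, or arbitrarily if $L(x)$ is empty. Each such edge is satisfied with probability at least $1/(4g^2)$, so the value is at least $1/(8g^2)$.
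\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Apply (R1) with $\epsilon=g^{-1/a}$, and repeat the game $12a$ times. The result has $N^{O(1)}$ edges and label sets of size $2^{O(g)}$. If the formula is unsatisfiable, then by (R2) the value is at most $4^{3a}/g^3$, which is less than $1/(8g^2)$ for large $N$. Apply Fact~\ref{fact:ly} with $V=|E|$, $\Pi=\{\pi_e:e\in E\}$ and $\tau_0=2|E|$. Since $N\le2^g$, the whole construction takes time $2^{O(g)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Choose an integer $r$ such that 3SAT is not in $\mathrm{DTIME}(2^{N^{2/r}})$. We build the sequence in stages. Stage $i\ge1$ has $g=8^i$, and serves all formulas of size at most $g^r$.

Use (R3) with $t=O(i)$ repetitions, so that unsatisfiable formulas give value less than $1/(8g^2)$. The games for all these formulas have the same label sets and at most $V=2^{O(i^2)}$ edges. Their maps lie in the family $\Pi$ of all $2^{7t}$ coordinatewise maps. So a single set system, with $2^{O(g)}$ elements and sets, serves all of them. Only $W$ depends on the formula.

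Apply Section~\ref{sec:red} to this set system with $k_i=c\,8^i$ and $m_i=2^{ci^2}$. Here the integer constant $c$ is large enough that there are at most $2^{k_i}$ elements and sets, and that $m_i>2gV$. Let $Z_0$ be the whole exponent set of stage $i-1$, or the empty set if $i=1$. This is permitted, because those exponents are less than $m_{i-1}^{14k_{i-1}}\le m_i^{2k_i-1}$. Each stage adds only larger exponents. Hence the lists are initial segments of one sequence, which does not depend on $\alpha$ or $\beta$.

Given a formula of large size $N$, use the first stage with $g^r\ge N$. Then $g=O(N^{1/r})$, and~\eqref{eq:m} holds. The MLS instance is computed in time $2^{O(g\log^2g)}$, so $\log n/(\log\log n)^2=O(g)$. By Fact~\ref{fact:ly} and Proposition~\ref{prop:red}, a polynomial time algorithm with the stated ratio decides the formula in time $2^{O(g\log^2g)}\le2^{N^{2/r}}$. This contradicts the choice of $r$.
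\end{proof}

\section{Proof that a large round can be found}\label{app:alg}
In this section we prove Lemma~\ref{lem:round}. We discard nodes that belong to no message, so at most $2n$ remain. By translating, and rescaling the distances and the noise together, we may assume that they lie in $[0,1)^2$.

A \emph{transmission} $i$ is a message $(s_i,r_i)$ together with an allowed power $P_i$ at which it succeeds alone. Write $l_i=d(s_i,r_i)$, and let
\[
w_i^*=\Big(\frac{P_i}{\beta_{r_i}l_i^\alpha}-n_{r_i}\Big)^{-1}.
\]
The SINR inequality for $i$ says that $w_i^*$ times the interference is less than $1$. As $\alpha$ is a fixed rational, $w_i^*$ is an algebraic number of bounded degree. We can therefore compute a rational \emph{weight} $w_i\in[w_i^*,2w_i^*]$ in polynomial time. For a set $S$ of node-disjoint transmissions, let
\[
F(S)=\sum_{i\in S}\ \sum_{j\in S\setminus\{i\}}\frac{w_iP_j}{d(s_j,r_i)^\alpha}.
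\]
If $S$ is successful, then $F(S)\le2|S|$.

\subsection{Shifting}
Let $q$ be the least odd integer with $q\ge32\log(2n)$. \emph{Shift} $a\in\{0,\dots,q-1\}$ translates all nodes by $(a/q,a/q)$. A \emph{cell} is a half-open dyadic subsquare of $[0,2)^2$. For distinct nodes $x$ and $y$, let $R(x,y)$ be the side of the smallest cell that contains both after the shift.

\begin{fact}\label{fact:shift}
For each shift $a$, one can compute in polynomial time a set $M_a$ of messages such that:
\begin{enumerate}
\item[(a)] $R(x,y)\le8q\,d(x,y)$ for all distinct endpoints $x,y$ of messages in $M_a$;
\item[(b)] $R(s,r)\le128\,d(s,r)$ for every message $(s,r)\in M_a$;
\item[(c)] every message belongs to $M_a$ for at least half of the shifts.
\end{enumerate}
\end{fact}
\begin{proof}
Let $R\le1$ be a power of two, and put $\rho=R/(4q)$. Since $q$ is odd, each coordinate of a node takes $q$ equally spaced values modulo $R$ as the shift varies. So for all but at most two shifts, the node is at distance at least $2\rho$ from the boundary of its cell of side $R$.

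Call $R$ \emph{critical} for $x$ if the closed disc of radius $2\rho$ about $x$ contains at least twice as many nodes as the one of radius $\rho/4$. The radii differ by a factor of $8$, so along every third power of two the ratios of these counts telescope. Hence $x$ has at most $3\log(2n)$ critical values. Call $x$ \emph{good} for a shift if, for every critical $R$, it is at distance at least $2\rho$ from the boundary of its cell of side $R$. Let $M_a$ consist of the messages that have two good endpoints and satisfy (b).

For (a), take the power of two $R$ for which $\rho/2<d(x,y)\le\rho$, so that $R<8q\,d(x,y)$. If $R\ge2$, we are done. Otherwise, the discs of radius $\rho/4$ about $x$ and $y$ are disjoint, and both lie within distance $2\rho$ of either center. So $R$ is critical for the center of the disc with fewer nodes. That node is good, so its cell of side $R$ contains the other node.

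For (c), take a message of length $l$, and the power of two $R$ with $64l\le R<128l$. If $R\ge2$, then (b) always holds. Otherwise, grid lines of spacing $R$ separate the endpoints for at most $2(q/64+1)$ shifts. So the message is excluded for at most $12\log(2n)+q/32+2\le q/2$ shifts.
\end{proof}

From now on we fix a shift $a$, and use only messages in $M_a$. Let $H\ge1$ be a depth at which every cell holds at most one node. It can be chosen polynomial in the input length. The \emph{tree} consists of the nonempty cells of depth at most $H$.

A transmission is \emph{closed} in a cell if both of its endpoints lie in the cell, and \emph{open} at the cell if exactly one does. A node-disjoint set of transmissions is \emph{thin} if at most $2\cdot92^\alpha+2$ of them are open at each cell of the tree. Subsets of thin sets are thin.

\begin{fact}\label{fact:thin}
Every successful set is thin.
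\end{fact}
\begin{proof}
If $i$ is open at a cell $Q$ of side $R$, then $l_i\ge R/64$ by Fact~\ref{fact:shift}(b). So $\diam Q\le91l_i$. Among the open transmissions with sender in $Q$, let $i$ have the least power. Every other such $j$ has $d(s_j,r_i)\le92l_i$. Among the open transmissions with receiver in $Q$, let $i$ have the least signal. Every other such $j$ has $d(s_j,r_i)\le92l_j$. In either case, $j$ causes interference of at least $92^{-\alpha}$ times the signal of $i$. So each of the two groups has at most $92^\alpha+1$ members.
\end{proof}

\subsection{Summarizing a cell}
Let $p$ be the power of two with $q\le p<2q$. A subcell of $Q$ has \emph{level} $h$ in $Q$ if its side is $2^{-h}$ times that of $Q$. We write $A^{(k)}$ for the cell $k$ levels above $A$. The \emph{tracked} cells of $Q$ are $Q$ itself, and the subcells $A$ of level $1\le h\le\log p$ whose parent $A^{(1)}$ touches the boundary of $Q$. There are at most $8\cdot2^h$ of them at level $h$. A tracked cell $A\ne Q$ is also tracked in the child of $Q$ that contains it.

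The minimal tracked cells are the \emph{pieces} of $Q$, and they partition $Q$. Each piece either has level $\log p$, or is at least its own side length away from the outside of $Q$.

\begin{fact}\label{fact:diam}
Let $A$ and $B$ be pieces of two different children of $Q$, and let $x\in A$ and $y\in B$ be endpoints of messages. Then $\diam(A\cup B)\le13\,d(x,y)$.
\end{fact}
\begin{proof}
The side of $Q$ is at most $8q\,d(x,y)$ by Fact~\ref{fact:shift}(a). So a piece of level $\log p$ in a child has side at most $4d(x,y)$. If $A$ or $B$ has a smaller level, then its side is at most $d(x,y)$. Thus $\diam(A\cup B)\le(1+8\sqrt2)\,d(x,y)$.
\end{proof}

Fix a set $S$ of transmissions. Let $\sigma_Q(A)$ be the total power of the transmissions in $S$ that are closed in $Q$ and have their sender in $A$. Let $\nu_Q(A)$ be the part of this total from transmissions that are not closed in a child of $Q$. Put $\delta_h=2^h/p$, so that $\sum_{h=1}^{\log p}\delta_h\le2$. Let $\theta$ be the largest power of two with $\theta\le4^{-\alpha}/8$.

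We define estimates $\tilde\sigma_Q(A)$ for the tracked cells $A$ of $Q$. They are zero if $Q$ is empty or has depth $H$. Otherwise they are computed from the estimates of the children, in order of increasing level, as follows. Zero is always rounded to zero.
\begin{itemize}
\item The estimate $\tilde\sigma_Q(Q)$ is $\nu_Q(Q)+\sum_{Q'}\tilde\sigma_{Q'}(Q')$, summed over the children $Q'$, and rounded up to an integer power of $1+1/H$.
\item If $A$ has level $h\ge1$ and lies in the child $Q'$, then $\tilde\sigma_Q(A)$ is
\[
\min\{\tilde\sigma_Q(A^{(1)}),\ \tilde\sigma_{Q'}(A)+\nu_Q(A)\},
\]
rounded up to a multiple of $\theta\delta_h^2\,\tilde\sigma_Q(A^{(1)})$.
\end{itemize}
Define $\mu_Q$ and $\tilde\mu_Q$ in the same way, with weights and receivers in place of powers and senders. The \emph{signature} of $S$ at $Q$ consists of all the estimates $\tilde\sigma_Q(A)$ and $\tilde\mu_Q(A)$, together with the list of transmissions open at $Q$.

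\begin{fact}\label{fact:count}
Thin sets have only polynomially many signatures at each cell.
\end{fact}
\begin{proof}
The list has constant length, and $\tilde\sigma_Q(Q)$ has polynomially many possible values. Given the estimate of its parent, a cell of level $h$ has at most $1+1/(\theta\delta_h^2)$ possible estimates. So the logarithm of the number of choices for the remaining estimates is at most
\[
\sum_{h=1}^{\log p}8\cdot2^h\log\Big(1+\frac1{\theta\delta_h^2}\Big)\le8p\sum_{k\ge0}2^{-k}\log(1+4^k/\theta)=O(p)=O(\log n).
\]
The same count applies to $\tilde\mu_Q$.
\end{proof}

The next fact shows that rounding only spreads a little of each sender's power to other pieces. For $x\in Q$ and a piece $A$ of level $h$, define
\[
c(x,A)=[x\in A]+\sum_{k=1}^h\theta^k\delta_{h-k+1}\,[x\in A^{(k)}],\qquad
\psi(x,A)=1+\frac{d(x,A)}{\diam A},
\]
where the brackets denote indicators.

\begin{fact}\label{fact:est}
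Every piece $A$ of $Q$ satisfies
\[
\sigma_Q(A)\le\tilde\sigma_Q(A)\le e^3\sum_{j\in S\text{ closed in }Q}P_j\,c(s_j,A),
\]
and the analogous bounds hold for $\tilde\mu_Q$. Moreover, every $x\in Q$ satisfies $\sum_Ac(x,A)\psi(x,A)^\alpha\le3$, where the sum is over the pieces of $Q$.
\end{fact}
\begin{proof}
If $A$ lies in the child $Q'$, then $\sigma_Q(A)=\sigma_{Q'}(A)+\nu_Q(A)$ and $\sigma_Q(A)\le\sigma_Q(A^{(1)})$. The lower bound follows by induction, for all tracked cells.

For the upper bound, let $\sigma^+_Q(Q)=\sigma_Q(Q)$, and let $\sigma_Q^+(A)=\sigma_Q(A)+\theta\delta_h\sigma_Q^+(A^{(1)})$ for $A$ of level $h\ge1$. Since $\sigma_{Q'}\le\sigma_Q$ and $\delta_{h-1}\le\delta_h$, we have $\sigma^+_{Q'}(A)+\nu_Q(A)\le\sigma_Q^+(A)$. We claim that
\[
\tilde\sigma_Q(A)\le C_h\,\sigma_Q^+(A),\qquad\text{where } C_h=e\prod_{i=1}^h(1+\delta_i)\le e^3 .
\]
We use induction on $h$, for all $Q$ at once. The case $h=0$ holds because $(1+1/H)^H\le e$. For $h\ge1$, the cell $A$ has level $h-1$ in $Q'$, and so
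\begin{align*}
\tilde\sigma_Q(A)&\le\tilde\sigma_{Q'}(A)+\nu_Q(A)+\theta\delta_h^2\,\tilde\sigma_Q(A^{(1)})\\
&\le C_{h-1}\big(\sigma_{Q'}^+(A)+\nu_Q(A)\big)+C_{h-1}\delta_h\cdot\theta\delta_h\sigma_Q^+(A^{(1)})
\ \le\ C_{h-1}(1+\delta_h)\,\sigma_Q^+(A).
\end{align*}
This proves the claim. Expanding the definition of $\sigma_Q^+$ and using $\delta_i\le1$ gives the upper bound.

In the last sum, the piece containing $x$ contributes $1$ through the term $[x\in A]$. Group the other terms by the cell $B=A^{(k)}$, which contains $x$. At most $4^k$ pieces lie $k$ levels below $B$, and each has $\psi(x,A)\le1+2^k\le4^k$. So if $B$ has level $i$, its terms sum to at most $\delta_{i+1}\sum_{k\ge1}(4^{1+\alpha}\theta)^k\le\delta_{i+1}$. There is at most one such $B$ for each level $i<\log p$, so the total is at most $1+2$.
\end{proof}

\subsection{The dynamic program}
The \emph{sources} of a cell $Q'$ are of two kinds. Each piece $A$ of $Q'$ is a source located at $A$, with mass $\tilde\sigma_{Q'}(A)$. Each transmission $j$ that is open at $Q'$ and has $s_j\in Q'$ is a source located at the piece containing $s_j$, with mass $P_j$. \emph{Sinks} are defined in the same way from weights and receivers.

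The \emph{cost} of a cell $Q$ is a sum over all ordered pairs $(Q',Q'')$ of distinct children of $Q$ in the tree, all sources of $Q'$, and all sinks of $Q''$. We omit the terms in which the source and the sink are the same transmission. A source at $A$ and a sink at $B$ contribute the product of their masses, times a fixed rational between $(13/\diam(A\cup B))^\alpha$ and twice that number. Let $\tilde F(S)$ be the total cost of all cells in the tree.

\begin{fact}\label{fact:cost}
Every node-disjoint set $S$ satisfies $F(S)\le\tilde F(S)\le\lambda F(S)$, where $\lambda=18e^6\,13^\alpha$.
\end{fact}
\begin{proof}
For each pair $j\ne i$, there is exactly one pair $(Q',Q'')$ of distinct siblings with $s_j\in Q'$ and $r_i\in Q''$. It suffices to compare the contributions of one such pair of siblings to $F$ and to $\tilde F$. The lower bound follows from Fact~\ref{fact:diam} and the lower bounds in Fact~\ref{fact:est}.

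By the upper bounds in Fact~\ref{fact:est}, the contribution to $\tilde F$ is at most
\[
2e^6\,13^\alpha\sum_{\substack{j\ne i\\ s_j\in Q',\ r_i\in Q''}}P_jw_i\sum_{A,B}\frac{c(s_j,A)\,c(r_i,B)}{\diam(A\cup B)^\alpha},
\]
where $A$ and $B$ range over the pieces of $Q'$ and $Q''$. No term with $j=i$ is needed, because such a transmission is open at both cells and was omitted. Now
\[
d(s_j,r_i)\le d(s_j,A)+\diam(A\cup B)+d(r_i,B)\le\diam(A\cup B)\,\psi(s_j,A)\,\psi(r_i,B).
\]
By the last part of Fact~\ref{fact:est}, the inner sum is therefore at most $9/d(s_j,r_i)^\alpha$.
\end{proof}

\begin{fact}\label{fact:dp}
A thin set that maximizes $|S|-2\tilde F(S)$ can be found in polynomial time.
\end{fact}
\begin{proof}
A \emph{partial solution} for $Q$ is a node-disjoint set of transmissions, each with an endpoint in $Q$, that obeys the thinness bound at $Q$ and at its descendants. Its \emph{profit} is the number of its transmissions closed in $Q$, minus twice the total cost of $Q$ and its descendants. For every signature that occurs, we store a partial solution of maximum profit. At depth $H$, a partial solution has at most one transmission, so all of them can be listed.

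Partial solutions for the children of $Q$ are the restrictions of a partial solution for $Q$ exactly when three conditions hold. First, an open transmission whose other endpoint lies in a sibling is also listed by that sibling. Second, the union of the lists is node-disjoint. Third, the thinness bound holds at $Q$. These conditions depend only on the signatures of the children. So do the signature at $Q$, the cost of $Q$, and the number of newly closed transmissions. We can thus fill the table of $Q$ by trying all combinations of entries of its at most four children. This takes polynomial time by Fact~\ref{fact:count}. The best entry at the root is the required set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For each shift, compute the set $S$ of Fact~\ref{fact:dp}. For each $i\in S$, compute a rational between $w_iI_i$ and $2w_iI_i$, where $I_i$ is the interference at $r_i$ from the rest of $S$. Delete all $i$ for which this rational is at least $1$. At most $2F(S)\le2\tilde F(S)$ transmissions are deleted, and the rest form a successful round. Return the largest round found.

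Suppose that a largest successful round has $L$ messages. By Fact~\ref{fact:shift}(c), for some shift $a$ it has a subset $S^*$ with $|S^*|\ge L/2$ whose messages lie in $M_a$. This subset is thin by Fact~\ref{fact:thin}, and $F(S^*)\le2|S^*|$. Keep each member of $S^*$ independently with probability $1/(8\lambda)$. The resulting set $S'$ is thin, and Fact~\ref{fact:cost} gives
\[
\mathbb E\big[|S'|-2\tilde F(S')\big]\ge\frac{|S^*|}{8\lambda}-2\lambda\cdot\frac{2|S^*|}{64\lambda^2}=\frac{|S^*|}{16\lambda}.
\]
So for this shift $|S|-2\tilde F(S)\ge L/(32\lambda)$, and the lemma holds with $C=32\lambda$.
\end{proof}

\end{document}
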